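# A Dichotomy for Linear Planar SAT and Its Application to Planning in a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desbois, Sankur and Schwarzentruber proved that Linear Planar 3-SAT is NP-complete and that its reconfiguration problem is PSPACE-complete. A linear formula splits into blocks of one or two clauses, and we call the list of clause sizes of a block its shape. We determine the complexity of both problems for every set of allowed shapes. Either both are in P, even without planarity, or they are NP-complete and PSPACE-complete, even for monotone planar formulas that are also linked in the sense of Pilz. The tractable side rests on a polynomial-time reconfiguration algorithm for all formulas in which every clause can be given two literals of its own. As an application, we show that Connected Multi-Agent Pathfinding in the two-dimensional grid is PSPACE-complete for every fixed Manhattan communication radius $\rho\ge1$, even when the movement graph is a single path. For $\rho\ge2$, this path can be an induced subgraph of the grid.

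## 1. Introduction

Restricted forms of SAT are the usual starting point for hardness proofs in the plane, since each restriction on the formula removes work from the reduction. Lichtenstein [12] proved that 3-SAT stays NP-complete when the variable-clause graph is planar together with a cycle through the variables. De Berg and Khosravi [3] made this cycle separate positive clauses from negative ones. Pilz [13] obtained hardness for *linked* formulas, in which one cycle visits all variables and then all clauses. He also treated monotone linked formulas with three occurrences per variable.

*Linearity*, introduced by Arkin et al. [2], restricts the overlap between clauses. A clause may meet only one other clause, and only in one literal. Desbois, Sankur and Schwarzentruber [7] combined linearity with planarity. Their main theorem is that Linear Planar 3-SAT is NP-complete, even for monotone planar formulas in which no negative literal is repeated.

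In *SAT reconfiguration*, one must turn one solution into another by single flips, keeping the formula satisfied throughout. This problem is PSPACE-complete for 3-CNF formulas [9]. It remains so with a planar variable-clause graph [5], for monotone planar formulas [1], and for monotone linear planar formulas [7]. The dichotomy of Gopalan et al. [9] allows variables to be reused freely, so it does not classify linear formulas.

In this paper, we strengthen the hardness results of [7] and locate their exact boundary in terms of clause sizes (Theorem 3.4). A linear formula consists of *blocks*, which are single clauses and intersecting pairs. Fix any set of allowed clause sizes for the blocks. Three explicit conditions decide between two cases.

- If all three hold, satisfiability is NP-complete and reconfiguration is PSPACE-complete, even for formulas that are at once monotone planar, literal-planar and linked. For instance, single 3-clauses and pairs of 2-clauses suffice.
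- If one fails, both problems are in P without any planarity assumption. Moreover, connected solutions on $n$ variables are $O(n^2)$ flips apart. For instance, this covers linear formulas with exactly three literals per clause.

The hardness proof adapts Pilz's idea of placing variables and clauses on alternating lines. On the tractable side, satisfiability is elementary, and the work lies in the reconfiguration algorithm (Theorem 5.1), which also applies to many nonlinear formulas.

Our application is *connected multi-agent pathfinding* (CMAPF), in which moving agents must keep their communication graph connected. It is PSPACE-complete on general graphs [15], in 3D grids [4] and in 2D grids [7]. The reduction of [7] deletes movement edges between neighboring cells. Its movement graph has many components, and many agents cannot move at all. We prove PSPACE-completeness when the movement graph is one path (Theorem 6.1). For radius at least 2, this path is an ordinary corridor bounded by obstacle cells. The linked structure is what allows one path to visit all gadgets.

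**Outline.** Section 2 gives the background. Section 3 defines our variants and states the dichotomy. Sections 4 and 5 prove its hard and tractable sides. Section 6 treats CMAPF.

## 2. Background on Satisfaction and Reconfiguration Problems

A *clause* is a nonempty set of literals over distinct variables, and a *formula* is a set of clauses. A *solution* is a satisfying assignment. Two solutions are *adjacent* if they differ in one variable. They are *connected*, written $\nu\sim\nu'$, if a sequence of adjacent solutions joins them. The *reconfiguration problem* asks whether two given solutions are connected. It is in PSPACE and satisfiability is in NP, so completeness proofs only need hardness.

Since no clause contains opposite literals, we have the following fact.

> **(F)** If two solutions are adjacent, then every clause has a literal that is true in both.

### 2.1. Linear and Planar Formulas

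A formula is *linear* if each clause intersects at most one other clause and any two clauses share at most one literal. The *variable-clause graph* $G(\phi)$ joins each clause to its variables. The formula $\phi$ is

- *planar* if $G(\phi)$ stays planar after adding some cycle through exactly the variables;
- *monotone planar* if, moreover, every clause is all-positive or all-negative, and the cycle separates the two kinds of clauses;
- *literal-planar* if the graph joining clauses to literals has a planar drawing together with a cycle through all literals and the edges $\{x,\neg x\}$, with these edges inside the cycle and the clauses outside;
- *linked* if $G(\phi)$ stays planar after adding some cycle that visits all variables and then all clauses;
- *sided linked* if, moreover, this cycle separates the edges of positive occurrences from those of negative occurrences.

When several properties are required, each has its own cycle. Our reductions construct the cycles and embeddings, so these may be part of the input.

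### 2.2. The Starting Problems

Call $\phi$ *reduced* if $G(\phi)$ is a planar graph, every clause has two or three literals, and every variable occurs at most three times and with both signs.

**Proposition 2.1** ([6]; [5, 7])**.** *For reduced formulas, satisfiability is NP-hard and reconfiguration is PSPACE-hard.*

*Proof.* The first statement is due to Dahlhaus et al. [6]. For the second, we recall the encoding of constraint logic used in [5, 7].

Take a planar cubic graph whose nodes have type OR or AND. An orientation is *legal* if it meets two conditions. Every OR node has an incoming edge. At every AND node, either a distinguished edge $e$ or both other edges $f,g$ are incoming. It is PSPACE-complete to decide whether two legal orientations are joined by single edge reversals through legal orientations [10].

Use a variable $h_{v,e}$ for each end $v$ of each edge $e$, and the clauses

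- $\neg h_{u,e}\lor\neg h_{v,e}$ for each edge $e=uv$;
- $h_{v,e}\lor h_{v,f}\lor h_{v,g}$ for each OR node $v$;
- $h_{v,e}\lor h_{v,f}$ and $h_{v,e}\lor h_{v,g}$ for each AND node $v$.

The variable-clause graph is a subdivision of the given graph, and the formula is reduced.

A legal orientation gives a solution in which $h_{v,e}$ is true exactly when $e$ points to $v$. A reversal is simulated by making the old head's variable false and then the new head's variable true.

Conversely, fix one end $v$ of each edge $e$. Given a solution, orient $e$ towards $v$ exactly when $h_{v,e}$ is true. Every true variable then corresponds to an incoming edge, so the orientation is legal. This map recovers an orientation from its solution, and a flip reverses at most one edge. ∎

## 3. New Variants of Linear Planar SAT

### 3.1. Shapes

A *block* of a linear formula is either a clause that meets no other clause, or a pair of intersecting clauses. A single clause of size $a$ has *shape* $(a)$. A pair of sizes $a\le b$ has shape $(a,b)$, where necessarily $b\ge2$. For a set $S$ of shapes, an *$S$-formula* is a linear formula whose blocks all have shapes in $S$. If $S$ is infinite, we regard this as a promise on the input.

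**Definition 3.1.** The set $S$ is *hard* if it contains

- **(H1)** a shape $(a,b)$ with $a\ge2$;
- **(H2)** a shape $(c)$ or $(a,c)$ with $a\ge2$ and $c\ge3$; and
- **(H3)** a shape $(1)$, $(1,b)$ or $(2,2)$.

One shape may serve for two conditions.

### 3.2. Layered Formulas

A formula is *layered* if $G(\phi)$ has a planar drawing with the following properties.

- Vertices lie at integer heights, called *levels*, and edges are vertically monotone.
- Variables have even levels and clauses have odd levels.
- A variable of level $i$ occurs positively only on level $i+1$, and negatively only on level $i-1$.

Such a drawing is specified by the levels and the left-to-right order on each level. We write $\phi^\circ$ for the formula obtained by negating every variable of level $2 \bmod 4$. Negating variables preserves shapes, satisfiability and the adjacency of solutions.

**Example 3.2.** The formula $(\neg a\lor\neg b\lor\neg c)\land(a\lor b)\land(b\lor c)$ has blocks of shapes $(3)$ and $(2,2)$. It is layered, with the variables on level $0$, the first clause on level $-1$, and the other clauses on level $1$.

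**Proposition 3.3.** *If $\phi$ is layered, then $\phi$ is sided linked, and $\phi^\circ$ is monotone planar, literal-planar and linked.*

*Proof.* The first step is a combinatorial form of Pilz's spiral [13]; compare also [11]. Order the variables by level and then from left to right, and order the clauses likewise. If $xC$ and $x'C'$ are edges of the same sign and $x<x'$, then $C\le C'$. Put the variables on a line in increasing order, followed by the clauses in decreasing order. Edges of the same sign are now nested. Draw the positive edges above the line and the negative edges below it, and close the line into a cycle. Thus $\phi$ is sided linked and $\phi^\circ$ is linked.

In $\phi^\circ$, the clauses of level $1\bmod4$ are positive and those of level $3\bmod4$ are negative. Traverse the even levels in a zigzag, turning alternately to the left and to the right of the drawing, and close the curve outside the drawing. Consecutive odd levels lie on opposite sides of this curve. Hence $\phi^\circ$ is monotone planar.

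Finally, thicken the open zigzag into a thin ribbon. Split each variable into its two literals, one on each border, joined across the ribbon. The boundary of the ribbon is the required literal cycle. ∎

### 3.3. Summary of the Classification

**Theorem 3.4.** *Let $S$ be a set of shapes.*

1. *If $S$ is hard, then satisfiability is NP-complete and reconfiguration is PSPACE-complete for layered $S$-formulas. The same holds for $S$-formulas that are at once monotone planar, literal-planar and linked.*
2. *If $S$ is not hard, then both problems are in P for all $S$-formulas. Connected solutions of an $S$-formula with $n$ variables are $O(n^2)$ flips apart.*

Some instances of the theorem follow.

| Allowed shapes | Satisfiability | Reconfiguration |
|---|---|---|
| $(2,2)$ and one of $(3)$, $(2,3)$, $(3,3)$ | NP-complete | PSPACE-complete |
| $(1)$ and one of $(2,3)$, $(3,3)$ | NP-complete | PSPACE-complete |
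| all shapes without unit clauses, except $(2,2)$ | always satisfiable | P |
| any one shape | P | P |

## 4. Complexity Results for Hard Sets of Shapes

Say that $\psi$ *extends* $\phi$ if it contains the variables of $\phi$ and the following hold.

- Every solution of $\psi$ restricts to a solution of $\phi$.
- Every solution $\nu$ of $\phi$ extends to a solution $\nu^+$ of $\psi$, computable in polynomial time, so that adjacent solutions have connected extensions.

The two formulas are then equisatisfiable, and $\nu\sim\mu$ if and only if $\nu^+\sim\mu^+$. The relation is transitive.

### 4.1. Hardness of Layered Linear 3-SAT

Let $S_0=\{(2),(3),(2,2)\}$.

**Theorem 4.1.** *Satisfiability is NP-hard and reconfiguration is PSPACE-hard for reduced layered $S_0$-formulas $\psi$. This holds even if no negative literal is repeated in $\psi^\circ$.*

Let $\phi$ be reduced. To *subdivide* an occurrence $\ell\in C$, replace it by a fresh variable $y$ and add the clause $\ell\lor\neg y$.

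**Claim 4.2.** *Subdividing an occurrence gives an extension.*

*Proof.* Solutions restrict to solutions, because $y$ implies $\ell$. Set $\nu^+(y)=\nu(\ell)$. A flip that leaves $\ell$ unchanged is copied directly. Suppose a flip makes $\ell$ false. By (F), $C$ has another true literal, so we can first make $y$ false and then flip $\ell$. The opposite flip is handled in reverse order. ∎

**The drawing.** Compute a planar straight-line drawing of $G(\phi)$. A variable has degree at most three, so its edges of one sign are consecutive around it. We can therefore redraw its edges in a small disk, with a bounded number of bends, so that positive edges leave upwards and negative edges leave downwards. Perturb the drawing so that all vertices and bends have distinct heights. Call these heights *rows*.

Apply to the heights an increasing map, linear between consecutive rows, such that

- consecutive rows are at least 20 apart;
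- variables have even heights, while clauses and bends have odd heights;
- a variable with two positive occurrences has height $0\bmod4$, and one with two negative occurrences has height $2\bmod4$.

The total height can be kept linear in the size of $\phi$.

**The formula.** Wherever the interior of an edge meets an integer height, insert a variable if the height is even and a clause if it is odd. Assign signs by the rule for layered formulas, and call the result $\psi$.

**Claim 4.3.** *The formula $\psi$ extends $\phi$ and has the properties in Theorem 4.1.*

*Proof.* An edge $xC$ becomes a path $x,D_1,y_1,\dots,D_k,y_k,C$ with $k\ge1$. The sign of $x$ in $D_1$ is its old sign in $C$. No $y_j$ lies at a bend, so it has one neighbor above and one below, and it occurs once with each sign. Up to negating the $y_j$, the path results from $k$ subdivisions. Hence $\psi$ extends $\phi$ and is reduced.

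The only repeated literals are those repeated in $\phi$. Each lies in two new 2-clauses whose other literals occur nowhere else. So $\psi$ is an $S_0$-formula. These two clauses have level $1\bmod4$, and are therefore positive in $\psi^\circ$. ∎

Theorem 4.1 now follows from Proposition 2.1.

### 4.2. Hardness for Every Hard Set

Fix a hard set $S$. We turn $\psi$ into a layered $S$-formula by two operations. Padding clauses with forced literals is a standard device; see Tovey [16]. Here it must also respect the levels.

**Adding a false literal.** Let $C$ have level $i$. Add $\neg z$ to $C$, where $z$ is a fresh variable on level $i+1$. Force $z$ to be true as follows.

- If $S$ contains $(1)$ or some $(1,b)$, put the unit clause $z$ on level $i+2$.
- Otherwise $(2,2)\in S$. Put $z\lor\neg u$ and $z\lor\neg v$ on level $i+2$, fresh variables $u,v$ on level $i+3$, and $u\lor v$ on level $i+4$.

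Both gadgets are layered and are satisfied by making their variables true. Reflecting a gadget and negating its variables gives a version that grows downwards.

**Claim 4.4.** *Any number of false literals can be added to each clause of $\psi$, keeping the formula layered.*

*Proof.* Between consecutive rows, the drawing consists of straight segments of height at least 20, which meet only at their ends. Assign each clause to one segment containing it.

For each segment, choose a direction slightly different from its own. From each assigned clause, draw a line piece of height 4 in that direction, going towards the middle height of the segment (either way for a clause at that height). The pieces for one segment lie on distinct parallel lines. If the changes of direction are small enough, all pieces are disjoint and meet the drawing only at their starting points. Draw the gadgets of each clause side by side along its piece. ∎

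**Adding a companion.** Let $C$ be a clause meeting no other clause, and let $d\ge2$. Choose a level containing a variable of $C$. Let $x$ be the leftmost variable of $C$ on that level, and let $\ell$ be its literal in $C$. Insert $d-1$ fresh variables immediately to the left of $x$. Immediately to the left of $C$, insert a clause made of $\ell$ and these variables, with the signs dictated by the levels.

No crossing appears. Indeed, $xC$ is the only old edge at $x$ between these two levels, and it is the leftmost such edge at $C$. Every other old edge between them therefore has both ends to the left, or both ends to the right, of the new vertices. The block $\{C\}$ becomes a pair of sizes $|C|$ and $d$.

*Proof of Theorem 3.4(1).* Fix shapes in $S$ witnessing (H1) and (H2). Add false literals so that each block of shape $(2,2)$ in $\psi$ takes the first shape, and each single clause of $\psi$ gets the size $c$ of the second. If the second shape is a pair $(a,c)$, give each of these single clauses a companion of size $a$.

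It remains to correct the shapes inside the gadgets. If unit clauses were used and $(1)\notin S$, give each a companion of size $b$, where $(1,b)\in S$. If the other gadget was used, give $u\lor v$ a companion of size 2.

We obtain a layered $S$-formula in polynomial time. The literals added to old clauses are false in every solution. Moreover, one fixed assignment of the fresh variables satisfies all new clauses. So the formula extends $\psi$. Theorem 4.1 and Proposition 3.3 complete the proof. ∎

## 5. Complexity Results for the Remaining Sets of Shapes

Call a formula *doubly matched* if two literals can be chosen in each clause so that no literal is chosen twice. Such a choice, if it exists, can be found by bipartite matching. This is a variant for literals of the matching condition used by Tovey [16]. The formula need not be linear, and its solutions need not all be connected, as $(\neg x\lor y)\land(\neg y\lor x)$ shows.

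**Theorem 5.1.** *Doubly matched formulas are satisfiable, and their reconfiguration problem is in P. Connected solutions on $n$ variables are $O(n^2)$ flips apart.*

We first split the formula into chains of implications. We then solve the problem on one chain, and finally describe how the chains interact.

### 5.1. Chains and Defects

For each clause, join the variables of its two chosen literals by an edge. This gives a loopless multigraph of maximum degree two, in which two edges at a variable use opposite literals. Its components are paths, possibly with one vertex, and cycles of length at least two. We call them *chains*.

Orient every chain. After negating some variables, the chosen literals of each clause read $\neg u\lor v$, where $v$ is the successor of $u$. The other literals of the clause are *extra*. An assignment that is constant on every chain is a *state*. Every state is a solution, which proves satisfiability.

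A *defect* of an assignment is a clause with $u=1$ and $v=0$. A *run* is a maximal interval of a chain on which the assignment is constant.

**Lemma 5.2.** *Let $\sigma$ be a solution.*

1. *A sequence of $O(n^2)$ flips from $\sigma$ to a state can be computed in polynomial time.*
2. *For any variable $y$, $\sigma$ is connected to a solution with at most one defect and the same value of $y$.*

*Proof.* Suppose there are $k$ defects, and select one true literal in each. A defect is preceded by a run of ones and followed by a run of zeros. These $2k$ runs are distinct. If $k\ge1$, one of them avoids the variables of the selected literals. If $k\ge2$, one also avoids $y$.

Flip this run one variable at a time, starting at the end away from its defect. Each flip either sets to 0 a variable whose predecessor is 0 or absent, or sets to 1 a variable whose successor is 1 or absent. So no new defect appears. The selected literals stay true, and the last flip removes a defect.

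Repeating this proves (2). For (1), continue until no defect is left. The assignment is then constant on cycles and has the form $0\cdots01\cdots1$ on paths. On each path, flip the ones in order. There are at most $n$ clauses, which gives the bound. ∎

### 5.2. A Single Chain

For a chain $K$, let $\phi_K$ consist of the clauses of $K$ with all literals of other chains deleted. It is doubly matched, and the constant assignments $\mathbf0$ and $\mathbf1$ are solutions. Call $K$ *loose* if $\mathbf0\sim\mathbf1$ in $\phi_K$. Paths are loose, with $|K|$ flips.

Now let $K$ be a cycle. A *support* is a pair $(C,\ell)$, where $\ell$ is an extra literal of a clause $C$ of $\phi_K$. A *switch* consists of two supports $(C,x)$ and $(C',\neg x')$ such that $x\ne x'$ and both $C$ and $C'$ lie on the directed path from $x$ to $x'$.

**Lemma 5.3.** *A cycle $K$ is loose if and only if it has a switch. In that case, $O(|K|)$ flips lead from $\mathbf0$ to $\mathbf1$.*

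*Proof.* For a nonempty set $W$ of supports, let $X_W$ be the set of assignments of $K$ that make all literals of $W$ true and have defects only at clauses of $W$. These assignments are solutions of $\phi_K$.

Cutting $K$ at the clauses of $W$ leaves paths, on each of which a member of $X_W$ reads $0\cdots01\cdots1$. By sliding the boundaries between zeros and ones, any two members are joined within $X_W$ by at most $|K|$ flips. The definition also gives

$$X_U\cap X_W\subseteq X_V\quad\text{whenever }\emptyset\ne U\subseteq V\subseteq W.\tag{1}$$

Suppose $W$ has no opposite literals, and mark the variables of its literals with their signs. A *descent* of $W$ is the path from a positively marked variable to the next marked variable, when the latter is marked negatively. Distinct descents share neither clauses nor endpoints, so there are at most $|W|/2$ of them. For $\emptyset\ne U\subseteq W$,

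$$X_U\cap X_W\ne\emptyset\iff\text{every descent of $W$ contains a clause of $U$}.\tag{2}$$

Indeed, a path from a 1 to a 0 must contain a defect. Conversely, each descent can be filled in with one defect at any prescribed clause, and the other paths between marks can be filled in without defects.

($\Leftarrow$) Let $w,w'$ be the positive and negative supports of a switch. By (2), $X_{\{w,w'\}}$ meets both $X_{\{w\}}\ni\mathbf1$ and $X_{\{w'\}}\ni\mathbf0$. This gives a sequence of at most $3|K|$ flips.

($\Rightarrow$) Suppose there is no switch. We give a color to every nonempty $W$ with $X_W\ne\emptyset$, by induction on $k=|W|$. A singleton has color 1 if its literal is positive, and color 0 otherwise.

For $k\ge2$, call $w\in W$ *removable* if $X_W\cap X_{W-w}\ne\emptyset$. By (2), a support that is not removable is the only support whose clause lies in a certain descent. So at most $k/2$ supports are not removable. Give $W$ the color of $W-w$ for a removable $w$.

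We check that two removable supports $w\ne w'$ give the same color.

- Let $k=2$. If their signs were opposite, the unique descent would contain both clauses, and they would form a switch. So their signs agree.
- Let $k\ge3$, and suppose every descent contains a clause of $W-w-w'$. By (2) and (1), both $W-w$ and $W-w'$ have the color of $W-w-w'$.
- Otherwise $k\ge3$, and some descent contains the clauses of $w$ and $w'$ and of no other support. The other descents make at most $k/2-1<k-2$ supports non-removable. So there is a third removable support $w''$, and its clause lies outside that descent. The previous case applies to $w,w''$ and to $w',w''$.

Thus colors are well defined.

If $\sigma\in X_W\cap X_{W'}$, then $\sigma\in X_{W\cup W'}$. By (1), we can pass from $W\cup W'$ to either $W$ or $W'$ by successive removals. Hence $W$ and $W'$ have the same color, which we call the color of $\sigma$.

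Two adjacent solutions lie in a common $X_W$. To see this, use (F) to choose a common true literal in each clause that is a defect of either solution. This literal is extra. The resulting set $W$ is nonempty, because one of the two solutions is not constant.

The color is therefore constant along any sequence of flips. But $\mathbf0\in X_W$ forces all literals of $W$ to be negative, so $\mathbf0$ can only have color 0. Likewise $\mathbf1$ can only have color 1. Hence $\mathbf0\not\sim\mathbf1$. ∎

A literal of a chain $J$ is *available from* $\beta\in\{0,1\}$ if it is true in some solution of $\phi_J$ connected to the constant $\beta$. Every literal is available from at least one value.

**Lemma 5.4.** *Availability is decidable in polynomial time. An available literal can be made true with $O(|J|)$ flips in $\phi_J$.*

*Proof.* This is clear if $J$ is loose or the literal is true under $\beta$. Otherwise $J$ is a cycle, and by Lemma 5.2(2) it suffices to inspect the $O(|J|^2)$ assignments with one defect. A solution among them lies in some $X_{\{w\}}$. It is therefore within $|J|$ flips of the constant given by the sign of $w$. Since $J$ is not loose, it is not connected to the other constant. ∎

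### 5.3. Interaction Between Chains

Build a directed multigraph on the chains. For $J\ne K$, add an arc $J\to K$ with label $\beta$ if a clause of $K$ contains a literal of $J$ that is available from $\beta$. This arc is *active* in a state $s$ if $s(J)=\beta$. A chain is *unlocked* in $s$ if it is loose or is the head of an active arc. Let $M(s)$ be the set of chains reachable from unlocked chains, including these chains themselves.

An unlocked chain $K$ can be *toggled*, meaning that its constant value is changed and the rest of the state is kept. If $K$ is loose, this takes $O(|K|)$ flips. Otherwise take an active arc $J\to K$. Move within $\phi_J$ to make true a literal of a clause $C$ of $K$. Flip the variables of $K$ in order, with $C$ as the only defect of $K$, and then restore $J$. This takes $O(|J|+|K|)$ flips.

**Lemma 5.5.** *Two states $s,t$ are connected if and only if $M(s)=M(t)$ and they agree outside this set. In that case, they are $O(n^2)$ flips apart.*

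*Proof.* ($\Rightarrow$) Let $F$ be the complement of $M(s)$. No chain of $F$ is loose. Every arc with head in $F$ has its tail in $F$ and is inactive in $s$.

We show by induction that, along any sequence of flips from $s$, the restriction to each $K\in F$ is a solution of $\phi_K$ connected to the constant $s(K)$. Consider a flip in $K\in F$. A literal of another chain $J$ occurring in a clause of $K$ gives an arc $J\to K$, so $J\in F$. This literal is not available from $s(J)$. By induction it is false before the flip, and hence also after it. So the new restriction still satisfies $\phi_K$.

It follows that $t$ agrees with $s$ on $F$. The arcs with head in $F$ are then inactive in $t$, so $M(t)\subseteq M(s)$. Symmetry gives equality.

($\Leftarrow$) Put $M=M(s)$. By the first direction, toggles change neither $M$ nor the values outside it. We use two procedures.

*Activating a path.* Take a simple directed path that starts at an unlocked chain. Follow it, toggling the tail of each arc if necessary to make that arc active. The last chain becomes unlocked. The total cost is $O(n)$ flips.

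*Sweeping.* Let $Q$ be strongly connected, and let $R\subseteq Q$ be nonempty. Suppose each chain of $R$ is loose, or has an active incoming arc whose tail is in $R$ or outside $Q$. Then we can give arbitrary values to $Q\setminus R$ and leave all other values unchanged. Take a spanning forest of $Q$ directed away from the roots $R$, and treat its other chains by decreasing depth. For each one, activate the path from its root, toggle the chain if needed, and restore the root. The root is still unlocked, since the tail of its unlocking arc, if it needs one, has not moved. No chain treated earlier is disturbed.

Now treat the strongly connected components $Q$ of $M$ in reverse topological order, sinks first. We make the current state agree with $t$ on $Q$ by toggling only chains of $Q$ and their ancestors.

*Case 1: $Q$ contains a loose chain, or is entered by an arc from $M\setminus Q$, or is entered by an active arc from outside $M$.* In the second situation, take a simple path from an unlocked chain to the tail of that arc. This path avoids $Q$. Extend it by the arc and activate it. In all three situations, some $K\in Q$ is now loose or unlocked from outside $Q$. Sweep with $R=\{K\}$, and then toggle $K$ if needed.

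*Case 2: otherwise.* Since $Q\subseteq M$, both the current state and $t$ have an active arc inside $Q$. Let $a$ be such an arc for $t$, and let $Z$ be a simple directed cycle through $a$. From any state in which $a$ is active, we can go once around $Z$ and make all its arcs active without toggling the tail of $a$.

Let $t_1$ agree with $t$ on $Q$ and with the current state elsewhere. Going around $Z$ turns $t_1$ into a state $t_2$. From the current state, activate a path inside $Q$ to the tail of $a$, make $a$ active, and go around $Z$. The result agrees with $t_2$ on $Z$, because the labels determine the values there. Sweep with $R$ equal to the vertex set of $Z$ to reach $t_2$. Then reverse the sequence from $t_1$ to $t_2$.

Each component costs $O(n|Q|)$ flips, so the total is $O(n^2)$. ∎

To decide reconfiguration, move both solutions to states by Lemma 5.2. Build the multigraph by Lemmas 5.3 and 5.4, and apply Lemma 5.5. This proves Theorem 5.1.

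### 5.4. End of the Classification

*Proof of Theorem 3.4(2).* In each block of shape $(1,b)$, delete the longer clause. This does not change the solutions.

If (H1) fails, the remaining clauses are pairwise disjoint. Unit propagation fixes only variables that have the same value in all solutions. It either finds a contradiction or leaves pairwise disjoint clauses of size at least two. These are doubly matched, so Theorem 5.1 applies.

If (H2) fails, a 2-CNF formula remains. For such formulas, satisfiability and reconfiguration are in P, and the distance between connected solutions equals their Hamming distance [9].

If (H3) fails, every clause has at least two literals, and every pair contains a clause with at least three. Choose two unshared literals in one such clause of each pair, and any two literals in every other clause. The formula is doubly matched, so Theorem 5.1 applies. ∎

## 6. Application to Connected Multi-Agent Pathfinding in a Corridor

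### 6.1. The Setting

We use the model of [7]. The *movement graph* is a finite subgraph of the grid $\mathbb Z^2$, whose vertices are *cells*. Two agents communicate if their Manhattan distance is at most $\rho$, regardless of obstacles. A *configuration* places the agents on distinct cells so that their communication graph is connected. In one step, all agents simultaneously wait or cross one movement edge. No two agents may swap, and the result must be a configuration. 2D CMAPF asks whether one given configuration can be reached from another. It is in PSPACE.

**Theorem 6.1.** *For every fixed integer $\rho\ge1$, 2D CMAPF is PSPACE-complete when the movement graph is a single path. For $\rho\ge2$, this holds even if the path is an induced subgraph of $\mathbb Z^2$.*

The remaining case, an induced path with $\rho=1$, is trivial. The configurations are then intervals, and two are mutually reachable exactly when the agents appear in the same order. Since agents cannot pass each other on a path, the theorem also holds for unlabeled agents.

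We reduce from reconfiguration for a formula $\psi$ as in Theorem 4.1. We may assume that $\psi$ has at least two clauses.

### 6.2. Construction of the Environment

By the proof of Proposition 3.3, we can place the variables $x_1,\dots,x_n$ and then the clauses on a line segment. Positive edges are noncrossing arcs above it, and negative edges are noncrossing arcs below it.

**Ports and chords.** Replace each vertex by a *cluster* of consecutive points, called *ports*, with one port for each incident edge. Order the ports so that the arcs stay noncrossing, and call the arcs *chords*. Each variable also gets two *link ports*, called back and forward. From left to right, the cluster of $x_i$ reads

- positive ports, back port, forward port, negative ports, if $i$ is odd;
- negative ports, back port, forward port, positive ports, if $i$ is even.

For $i<n$, add a chord from the forward port of $x_i$ to the back port of $x_{i+1}$. The ports in between all have their chords on the same side. Draw the new chord on the other side, so that no crossing appears.

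**Weights.** The ports cut the segment into *gaps*. In a variable cluster, each port of a literal $\ell$ has one adjacent gap in the direction of the link ports. We call it a *gap of $\ell$*. Assign weights as follows.

| Gap | Weight |
|---|---|
| gap of a literal that occurs once | 2 |
| gap of a literal that occurs twice | 1 |
| any other gap inside a cluster | 0 |
| gap between clusters, or at an end of the segment | 6 |

The gaps of each literal have total weight 2. Since $\psi$ is reduced, one literal of each variable occurs only once. Hence a gap of $x$ and a gap of $\neg x$ have total weight at least 3.

**Lemma 6.2.** *In polynomial time, one can compute an even integer $D\ge100$ and a simple grid path $\Gamma$, carrying the ports at lattice points in their given order, such that:*

1. *a gap of weight $w$ has length between $wD$ and $wD+D/10$;*
2. *the two ends of each chord are at Manhattan distance 1;*
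3. *any other two points of the curve $\Gamma$ at Manhattan distance $d\le1$ are at distance $d$ along $\Gamma$.*

*Proof.* Subdivide each gap twice and contract the chords. This gives a simple connected plane graph of maximum degree four. Around a contracted chord, the two edges of each port are consecutive.

A connected plane graph of maximum degree four has an orthogonal grid drawing with the same embedding and polynomial area, computable in polynomial time [14]. Take such a drawing, let $L$ be its total edge length, and scale it by $K=8000L$.

At a vertex of degree four, the curve touches itself in two opposite corners. Up to symmetry, the vertex is $(0,0)$, one corner uses west and south, and the other uses north and east. In the second corner, replace

$$(0,3),(0,2),(0,1),(0,0),(1,0)\quad\text{by}\quad(0,3),(1,3),(1,2),(1,1),(1,0).$$

Put the two ports at $(0,0)$ and $(1,0)$. The curve is now a simple path, (2) holds, and each gap has length at most $KL+2$.

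Set $D=20KL$, so that $KL+2\le D/10$. In each gap, choose one scaled unit segment and take the square of side $K/4$ centered at its midpoint. These squares are far from each other and from all other scaled segments. Inside the square, replace the segment by a comb with up to $K/16$ teeth of width 2, spaced 2 apart, and of integer heights at most $K/8$. This can add any even length up to $K^2/64\ge6D$. Adding exactly $wD$ gives (1).

For (3), note that the ends of chords are the only adjacent lattice points of $\Gamma$ that are not consecutive on it. Two points on grid lines at Manhattan distance $d\le1$ are either joined by a path of length $d$ along the grid, or face each other inside opposite sides of a unit square.

In the first case, this path lies in $\Gamma$ unless the points are the ends of a chord. In the second case, both sides lie in $\Gamma$. Since $\Gamma$ has no cycle, one of the two other sides joins the ends of a chord, and $\Gamma$ leaves both ends in a common direction. This is impossible, because their corners are opposite. ∎

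The movement graph is the path $\Gamma$ scaled by $\rho$, with all its lattice points as cells. By Lemma 6.2, two cells communicate exactly when they are within distance $\rho$ along the path or are the ends of a chord. For $\rho\ge2$, item (3) shows that the path is induced.

**Agents.** Each cluster has a *team* of $N=5D/2$ agents. Call the cells in $\rho\mathbb Z^2$ *posts*. A *train* consists of $N$ agents on consecutive posts. For a solution $\nu$, define $c_\nu$ as follows.

- The team of a clause forms a train that starts at its first port and covers its other ports.
- Let $\ell$ be the literal of a variable that is true under $\nu$. The team of this variable forms a train that starts at the link port farther from the ports of $\ell$. It covers the other link port and all ports of $\ell$.

The latter ports span at most $2D+3D/10\le N-1$ units of $\Gamma$, so the trains are long enough. Trains of different clusters are disjoint, because $2N<6D$. The variable trains communicate through the link ports, and every clause train communicates with the train of a true literal. Hence $c_\nu$ is a configuration.

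### 6.3. Correctness of the Reduction

**Claim 6.3.** *We have $\nu\sim\nu'$ if and only if $c_{\nu'}$ is reachable from $c_\nu$.*

*Proof.* ($\Rightarrow$) A train can advance by one post while all posts common to its old and new positions stay occupied. For $\rho=1$, all its agents move together. For $\rho\ge2$, the rear agent walks forward. When it is next to the agent on the following post, both advance one cell, and the latter agent continues the walk. The walker is always within distance $\rho$ of an occupied post of the train.

To flip $x$, shift its train in this way from one prescribed position to the other. Both link ports stay occupied. By (F), every clause has a true literal on another variable, whose train does not move. So connectivity is maintained.

($\Leftarrow$) Consider a sequence of steps from $c_\nu$ to $c_{\nu'}$. A *group* is a maximal sequence of agents along the path in which successive agents are at path distance at most $\rho$. Different groups communicate only across chords.

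*Every agent stays within path distance $\rho(N-1)$ of a port of its own cluster.* This holds initially. If it holds before a step, then afterwards each agent is within distance $\rho N$ of such a port. Agents of different teams are then at least $\rho(6D-2N)>\rho$ apart along the path. So each group is part of one team, and there are several groups. Connectivity forces each group to occupy a port, which must belong to its own cluster. A group has at most $N$ agents, so the assertion holds again.

Call a literal *served* in a configuration if some group has agents at or beyond both ends of one of its gaps.

*Every clause $C$ contains a served literal.* Suppose not. Consider the team of $C$ together with all groups that occupy the far ends of its chords. Such a group occupies a port of some $\ell\in C$. It occupies no second port, since otherwise it would stretch over a gap of $\ell$. So these agents communicate with no other agent. They do not include the team of another clause, which contradicts connectivity.

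*Opposite literals are not served in equal or consecutive configurations.* If a group stretches over a gap of weight $w$, then the interior of that gap holds at least $wD-1$ agents. At most two agents leave this interior in one step. A violation would therefore put at least $3D-4>N$ agents inside the gaps of one variable at the same time. Only its own team can be there, so this is impossible.

For each configuration, consider the assignments that make all its served literals true. They form a nonempty subcube of solutions of $\psi$, and the subcubes of consecutive configurations intersect. The first subcube is $\{\nu\}$ and the last is $\{\nu'\}$. Hence $\nu\sim\nu'$. ∎

The construction takes polynomial time, so Theorem 6.1 follows.

## 7. Perspectives

Theorem 3.4 classifies linear formulas by the shapes of their blocks, and the boundary is the same for satisfiability and reconfiguration, with or without planarity. A natural next step is to allow blocks of three or more clauses. It is also unclear whether the quadratic bound in Theorem 5.1 is tight.

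Our planning result concerns reachability. We do not improve the known hardness results for executions of length two [7, 8], and we leave open the complexity of constant-length executions on a single path.
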